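\documentclass[aps,amsmath,amssymb,onecolumn,a4paper]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The price of phase symmetry in grid forming control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normal form of grid forming actors is symmetric under phase shifts. This symmetry is usually regarded as a harmless consequence of the control objective. We show that it prevents one design from working on all grids. On a linear, damped, passive and reciprocal network, decentralized actors can make a scheduled power flow locally exponentially stable if and only if it is rigid, that is, determined to first order by the nodal voltage amplitudes and powers. If the network is known, normal forms without internal variables suffice. If it is not, symmetric actors with a fixed internal operating state fail, whatever their order, already on a compact family of two-node networks and on triangles of RL lines.

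We then give an explicit actor that breaks the symmetry and, when used at all nodes, locally stabilizes every rigid power flow. It needs no communication, common clock or network model. It uses its own scheduled voltage and current phasors, including their angle, and an upper bound on the electromagnetic response time of the network. For RL grids this is a bound on $X/R$, and size, topology, line strengths and line angles are unrestricted. The guaranteed decay rate is quadratic in the smallest nonzero singular value of a normalized power flow Jacobian. No design with the same scope has a better exponent.
\end{abstract}

\maketitle

\section*{Introduction}

Grid-forming inverters are designed without knowledge of the grid they will be part of. Each of them sees only its terminal voltage and current, yet together they have to hold a prescribed synchronous state. The ideal design would do so for every feasible power flow on every network.

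Kogler, Plietzsch, Schultz and Hellmann~\cite{kogler} made it possible to ask whether such a design exists without committing to a technology. They define a grid-forming actor by five assumptions. Four of them say that it is a smooth, decentralized three-phase voltage source. The fifth says that its dynamics commutes with phase shifts, and is motivated by the same symmetry of the desired state. Their normal form follows from this symmetry. Droop control, virtual synchronous machines and dispatchable virtual oscillators all share it.

The known guarantees for such actors come with conditions on the grid. Dispatchable virtual oscillators converge almost globally if the $R/X$ ratio is uniform and the loading is small compared to the connectivity~\cite{colombino,gross}. Technology-neutral criteria are available for lossless grids or uniform $R/X$~\cite{niehues,bacic}. Recent decentralized certificates reach further, to line dynamics and black-box devices~\cite{haeberle,huang,hallinan,vorobev}, but they are tests that a given grid may fail. It is also known that power regulation makes a converter non-passive near the fundamental frequency~\cite{dey,wu}, and that a non-passive device can be destabilized by a suitable, in general sharply resonant, passive environment~\cite{colgate}. This leaves open what can be achieved on well damped networks. Are restrictions on angles, losses and topology imposed by physics, by decentralization, or by the designs that have been tried?

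We show that, for local stability on linear passive reciprocal networks, they are imposed by the symmetry. Physics and decentralization only require a nondegeneracy condition, which we call rigidity and which almost every power flow on a connected network satisfies. No symmetric design with a fixed internal operating state stabilizes all rigid power flows, even on two or three nodes (Theorem~\ref{th:no}). For each single network, on the other hand, the simplest normal form can be tuned to do so (Theorem~\ref{th:tuned}). Our main result is an explicit actor without the symmetry that needs no tuning beyond a bound on the response time of the network (Theorem~\ref{th:main}). Besides the usual set-points it is given one more constant, its scheduled voltage angle. The actor re-emits its tracking error in the negative sequence. By reciprocity, the network answers with the gradient of the total squared error of all actors. At the operating state this signal vanishes and all voltages are purely sinusoidal.

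Several ingredients have a history. Sensitivities are classically computed from an adjoint network~\cite{director}, and reciprocal media have been used to perform backpropagation physically~\cite{hermans,hughes}. Bolognani and Zampieri~\cite{bolognani} read a loss gradient off phasor measurements for uniform $R/X$, and Tuladhar et al.~\cite{tuladhar} inject auxiliary tones for load sharing. Periodic feedback is known to overcome limits of time-invariant decentralized and robust control~\cite{anderson,khargonekar}. Theorem~\ref{th:no} is related to the need for sign information in integral control~\cite{morari}. Theorem~\ref{th:tuned} builds on diagonal stabilization~\cite{fisher,ballantine}, which was applied to generic complex Laplacians in~\cite{lin}. The stabilizing asymmetry of~\cite{molnar} concerns differences between generators, not phase shifts. To our knowledge, the use of the negative sequence as an exact adjoint without a common clock is new, as are the gain bound independent of size and conditioning and the separation between symmetric and general actors.

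\section*{Results}

\subsection{Modeling power grids}

\paragraph*{Notational aside:} As in~\cite{kogler}, $i$ is the imaginary unit and $j$ a current. We work in per unit and scale time so that the nominal angular frequency is $1$. A star denotes complex conjugation and a dagger the conjugate transpose. Norms are Euclidean, and $\Re$, $\Im$ act entrywise.

\subsubsection{Node model}

There are $N\ge2$ actors with complex ($\alpha\beta$) voltages $u_n$ and currents $j_n$. We write $\rho_n=|u_n|$ and $p_n+iq_n=u_nj_n^*$. Signals proportional to $e^{it}$ form the positive sequence and signals proportional to $e^{-it}$ the negative sequence. The following combines the first four assumptions of~\cite{kogler}.

\begin{assumption}[Decentralized smooth actors]\label{as:actor}
Actor $n$ is a smooth autonomous differential equation for $u_n$ and finitely many internal variables, which are three-phase quantities $z_n$ or real scalars $x_n$. Its only input is $j_n$.
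\end{assumption}

We call an actor \emph{symmetric} if it also satisfies the fifth assumption: for each $\theta$, the map $(u,z,x,j)\mapsto(e^{i\theta}u,e^{i\theta}z,x,e^{i\theta}j)$ sends solutions to solutions. The simplest example is the normal form without internal variables,
\begin{equation}\label{eq:nf}
\frac{\dot u_n}{u_n}=i+C_n\,\delta\rho_n^2+G_n\,\delta p_n+H_n\,\delta q_n\;,\qquad C_n,G_n,H_n\in\mathbb C\;,
\end{equation}
where $\delta$ denotes the deviation from the set-point.

\subsubsection{Networked model}

\begin{assumption}[Damped, passive, reciprocal network]\label{as:net}
The currents $j$ are the output of a finite-dimensional linear system with input $u$, real coefficients and a Hurwitz state matrix. Its transfer matrix satisfies $Y(s)=Y(s)^T$, and $Y(s)+Y(s)^\dagger\succeq0$ for $\Re s\ge0$.
\end{assumption}

This assumption is in force throughout. It includes the line dynamics and allows lossy RL lines, cables, series compensation, transformers and impedance loads. We do not use a quasi-static approximation.

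Terminating each port with a unit conductance and a unit capacitance gives the impedance matrix
\begin{equation}\label{eq:Z}
Z(s):=\big((1+s)I+Y(s)\big)^{-1}\;,\qquad \|Z(s)\|\le1\quad\text{for }\Re s\ge0\;.
\end{equation}
We say that the network has \emph{response time at most} $\tau\ge1$ if the terminated network has no mode in the half-plane $\Re s\ge-1/(2\tau)$, and $\|Z'(s)\|\le\tau$ there. Every network has a finite response time. If all lines and loads are RL branches with impedance $R+sX$, one can take
\begin{equation}\label{eq:tau}
\tau=5\max\{1,\ \max X/R\}\;,
\end{equation}
whatever the number and strength of the branches (Appendix~\ref{app:basic}).

\subsubsection{Schedules and rigidity}

A \emph{schedule} is a pair $u^\circ,j^\circ\in\mathbb C^N$ with $j^\circ=Y(i)u^\circ$ and all $u_n^\circ\neq0$. An actor designed for it comes with a specified $2\pi$-periodic solution in which $u_n=u_n^\circ e^{it}$ and $j_n=j_n^\circ e^{it}$. For a symmetric actor this solution is quasi-steady, as in~\cite{kogler}: $z_n\sim e^{it}$ and $x_n$ is constant. This internal operating state is part of the design and does not change with the network.

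The actors \emph{stabilize} the schedule if the resulting periodic orbit of the grid has $1$ as an algebraically simple Floquet multiplier and all other multipliers inside the unit circle. Nearby trajectories then converge exponentially to $u^\circ e^{i(t+\theta)}$ for some common $\theta$. The \emph{rate} is the smallest value of $-\Re\lambda$ among the nontrivial Floquet exponents $\lambda$. For symmetric actors this is the usual small-signal stability in the co-rotating frame.

Let $U:=\diag(u^\circ)$ and $M:=Y(i)-\diag(j_n^\circ/u_n^\circ)$. A static perturbation $\delta u=U\theta$ with $\theta\in\mathbb C^N$ changes the invariants by
\begin{equation}\label{eq:jac}
\delta\rho_n^2=2|u_n^\circ|^2\,\Re\theta_n\;,\qquad
\delta p_n-i\,\delta q_n=u_n^{\circ*}(MU\theta)_n+2u_n^{\circ*}j_n^\circ\,\Re\theta_n\;.
\end{equation}
We call the schedule \emph{rigid} if only a common phase shift leaves all of them unchanged, that is, if
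\begin{equation*}
MU\varphi=0\text{ with }\varphi\in\mathbb R^N\quad\text{implies}\quad\varphi_1=\dots=\varphi_N\;.
\end{equation*}
A schedule with a nonsingular power flow Jacobian is rigid, for any choice of PV and PQ buses. If the graph of $Y(i)$ is connected, almost every $u^\circ$ is rigid, and if it is a tree, every $u^\circ$ is (Appendix~\ref{app:basic}).

\begin{lemma}\label{lem:nec}
If the schedule is not rigid, the linearized grid has two independent periodic solutions for any choice of actors. In particular, no actors stabilize it.
\end{lemma}

\begin{proof}
Let $MU\varphi=0$ with $\varphi$ real. Perturb actor $n$ by $\varphi_n$ times the time derivative of its periodic solution. As the actor is autonomous, this solves its linearization, with $\delta u_n=i\varphi_nu_n^\circ e^{it}$ and $\delta j_n=i\varphi_nj_n^\circ e^{it}$. The equation $MU\varphi=0$ says that $\delta j$ is the periodic response of the network to $\delta u$. Constant and non-constant $\varphi$ give independent solutions.
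\end{proof}

\subsection{The reach of symmetric actors}

\subsubsection{Unknown networks}

In each of the following families the schedule is the same for all networks. Even full knowledge of it does not tell the actors which network they are on.

\begin{example}[Two actors]\label{ex:two}
Two actors in phase each supply a unit load, $u^\circ=j^\circ=(1,1)^T$, on the network
\begin{equation*}
Y_\zeta(s)=I+y_\zeta(s)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\;,\qquad
y_\zeta(s)=\frac{\zeta_1+\zeta_2s}{1+s}\;,\qquad \zeta\in\mathbb R^2\;,\quad|\zeta|\le\tfrac12\;.
\end{equation*}
These networks are passive because $|y_\zeta(s)|\le|\zeta|$ for $\Re s\ge0$. By compactness they have a common response time. The schedule is rigid for $\zeta\neq0$.
\end{example}

The direction of $\zeta$ sets the phase of the coupling $y_\zeta(i)$. Couplings of any phase can arise from ordinary equipment. If each actor feeds its load through a matched lossless line of electrical length $\Delta$, a weak tie $y$ between the loads acts on the actors as $ye^{-2i\Delta}$ to first order.

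\begin{example}[RL triangle]\label{ex:tri}
Let $u^\circ=(1,1,-1)^T$. Lines of impedance $(1+s)/2$ join node $3$ to nodes $1$ and $2$, and a line of impedance $R+sX$ joins nodes $1$ and $2$. The last line carries no current. Splitting $\varphi$ into parts even and odd under $1\leftrightarrow2$ shows that the schedule is rigid unless $R=X=1$.
\end{example}

\begin{theorem}\label{th:no}
Take any symmetric actors designed for the schedule of the respective example, with any number of internal variables.
\begin{enumerate}
\item[(a)] In Example~\ref{ex:two}, for every $0<m\le\frac12$ they fail to stabilize the schedule for some $\zeta$ with $|\zeta|=m$. More precisely, either the eigenvalue $0$ is multiple for all $\zeta$, or each of these circles contains a $\zeta$ with a positive real eigenvalue.
\item[(b)] In Example~\ref{ex:two}, let $\Theta$ be the set of unit vectors $\hat\zeta$ such that the schedule is stabilized at $\zeta=m\hat\zeta$ for a sequence $m\downarrow0$. Then $\Theta$ lies in a closed half-plane through the origin.
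\item[(c)] In Example~\ref{ex:tri}, they fail to stabilize the schedule for some $(R,X)\neq(1,1)$ in every neighborhood of $(1,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:no}. By (a), the failure occurs on a compact family of well damped networks on which the schedule is uniformly rigid. Part (b) is a technology-neutral form of the familiar $90^\circ$ limit. A symmetric design has a preferred phase for weak couplings, and no internal dynamics lets it tolerate deviations beyond a right angle. Part (c) places the obstruction inside the network model of~\cite{kogler}, which has RL lines only.

\subsubsection{Known networks}

None of the rigid cases above is an obstacle on its own.

\begin{theorem}\label{th:tuned}
For every network and every rigid schedule there are coefficients $C_n,G_n,H_n$, depending on both, such that the normal forms~\eqref{eq:nf} stabilize the schedule.
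\end{theorem}

The proof is in Appendix~\ref{app:tuned}. It needs no genericity assumption on the minors of $M$. Together with Lemma~\ref{lem:nec} it shows that on a known network the memoryless normal form stabilizes whatever any actors can. The cost of the symmetry is therefore the need to know the network.

\subsection{An actor with broken symmetry}

\subsubsection{Construction}

From its own scheduled phasors, each actor computes the constants
\begin{equation*}
\alpha_n:=(1+i)u_n^\circ+j_n^\circ\;,\qquad w_n:=|\alpha_n|^2+|u_n^\circ|^2\;,\qquad\beta_n:=\Im(\alpha_n^*u_n^\circ)\;.
\end{equation*}
It has one internal three-phase variable $z$. Dropping the node index, its dynamics is
\begin{equation}\label{eq:actor}
\begin{aligned}
r&=u-u^\circ z\;,\qquad b=\varepsilon\,(z^*)^2\,r\;,\\
\dot u&=\alpha z+b-u-j\;,\\
\dot z&=\big(i\omega+1-|z|^2\big)z\;,\qquad
\omega=1-k\,\frac{\Im\big[z\,(\alpha^*r-u^{\circ*}b)\big]}{w-k\beta\,\Re(z^2)}\;.
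\end{aligned}
\end{equation}
The gains $\varepsilon$ and $k$ are the same at all nodes. For $k\le\frac12$ the equations are smooth on the forward invariant region $|z|<2$, so Assumption~\ref{as:actor} holds. The operating state is $z=e^{it}$, $u=u^\circ e^{it}$, $r=b=0$.

We measure rigidity by
\begin{equation}\label{eq:sigma}
\sigma^2:=\min\Big\{|Z(i)MU\varphi|^2\ :\ \varphi\in\mathbb R^N,\ \sum_nw_n\varphi_n=0,\ \sum_nw_n\varphi_n^2=1\Big\}\;.
\end{equation}
This is positive exactly for rigid schedules. The actors do not need to know it.

\begin{theorem}\label{th:main}
Let $\tau\ge1$ and
\begin{equation}\label{eq:gain}
0<\varepsilon\le\frac13\;,\qquad0<k\le\frac{\varepsilon}{50\,\tau}\;.
\end{equation}
On every network with response time at most $\tau$, the actors~\eqref{eq:actor} stabilize every rigid schedule, with rate at least $k\varepsilon\sigma^2/2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By Lemma~\ref{lem:nec}, this one design stabilizes every schedule that any decentralized actors could stabilize on these networks. For instance, $\varepsilon=1/3$ and $k=1/1500$ work on all RL grids with $X/R\le2$. By Theorem~\ref{th:no}(c), no symmetric design does.

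\subsubsection{Interpretation}

The voltage equation describes a current source $\alpha z+b$ in parallel with a resistor and a capacitor. Suppose that the oscillators have small, frozen phase errors $x_n/\sqrt{w_n}$. The positive sequence part of the residual $r$ is then $e^{it}Tx$ to first order, where
\begin{equation}\label{eq:T}
T:=-i\,Z(i)MU\diag(w_n^{-1/2})\;.
\end{equation}
Gradient descent on $|Tx|^2$ would stabilize every rigid schedule. It requires $T^\dagger$, which depends on the whole network.

The factor $(z^*)^2$ moves the residual to the negative sequence. There the network has the impedance
\begin{equation}\label{eq:adj}
Z(-i)=Z(i)^*=Z(i)^\dagger\;,
\end{equation}
by reciprocity. The network thus applies the adjoint itself. The frequency law demodulates the answer, and on average $\dot x\approx-k\varepsilon\,\Re(T^\dagger T)x$. The shift between the sequences needs a common time reference, which the $z_n$ provide. Their errors multiply $r$ and so drop out of the linearization. A symmetric actor cannot perform this shift, because its linearization is time invariant in the co-rotating frame.

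Averaging alone would only give a bound on $k$ that deteriorates with $\sigma$, and hence with the size of the grid. The periodic term in the denominator of $\omega$ avoids this. It produces an exact identity, eqn.~\eqref{eq:balance}, in which the ripple of the oscillators also acts on their mean motion through $T^\dagger$.

\subsubsection{The quadratic rate is unavoidable}

A droop controller that suits its network converges at a rate linear in the coupling. The slower rate in Theorem~\ref{th:main} is shared by every design of the same scope. In Example~\ref{ex:two}, eqn.~\eqref{eq:sigma} gives $|\zeta|/6\le\sigma\le|\zeta|/2$.

\begin{proposition}\label{pr:rate}
If two actors, symmetric or not, stabilize the schedule of Example~\ref{ex:two} for all small $\zeta\neq0$, then their rate is $O(\sigma^2)$ as $\zeta\to0$.
\end{proposition}

\begin{proof}
Realize $y_\zeta=\zeta_2+(\zeta_1-\zeta_2)/(1+s)$ with one state. The orbit does not depend on $\zeta$, and the monodromy matrix is analytic in $\zeta$. At $\zeta=0$ its eigenvalue $1$ has multiplicity $d\ge2$ by Lemma~\ref{lem:nec}. The product $D(\zeta)$ of the $d$ multipliers near $1$ is real analytic, and stability gives $D(\zeta)\le1=D(0)$. Its gradient at $0$ therefore vanishes, so $D(\zeta)\ge1-O(|\zeta|^2)$. All $d$ multipliers have modulus at most $1$, so each has modulus at least $D(\zeta)$. At least one of them is nontrivial.
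\end{proof}

\subsubsection{A common clock in place of the scheduled angles}

The actor~\eqref{eq:actor} needs its scheduled angle, a constant that can come from the dispatch or from one phasor measurement of the desired state. If instead the actors share a clock, which goes beyond Assumption~\ref{as:actor}, they can find the power flow themselves.

Describe the requirement at node $n$ by a \emph{local law}: a smooth family $(\hat u_n(x_n),\hat\jmath_n(x_n))$ of acceptable phasors, with $x_n$ in an open subset of $\mathbb R^{d_n}$, $d_n\ge0$. A PV bus is parametrized by phase and reactive power, a PQ bus by phase and amplitude, and a slack bus by its current. Let $\hat\alpha_n:=(1+i)\hat u_n+\hat\jmath_n$, and let the complex row vectors $E_n$ and $V_n$ be the derivatives of $\hat\alpha_n$ and $\hat u_n$. We assume $|E_n|,|V_n|\le1$, which rescaling $x_n$ achieves on any compact range. Each node runs
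\begin{equation}\label{eq:clock}
\begin{aligned}
r&=u-e^{it}\hat u(x)\;,\qquad b=\varepsilon e^{-2it}r\;,\qquad\dot u=e^{it}\hat\alpha(x)+b-u-j\;,\\
P\dot x&=-k\,\Re\big[e^{it}(E^\dagger r-V^\dagger b)\big]\;,\qquad
P:=I-\tfrac k2\,\Im\big[e^{2it}(E^\dagger V-V^\dagger E)\big]\;.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:clock}
Let the network have response time at most $\tau$ and assume~\eqref{eq:gain}. Let $x^\circ$ be a zero of $Y(i)\hat u(x)-\hat\jmath(x)$ at which the real derivative of this map is injective. Then the solution $x=x^\circ$, $u=e^{it}\hat u(x^\circ)$ of~\eqref{eq:clock} is locally exponentially stable. If all laws are affine on $\mathbb R^{d_n}$, it is globally exponentially stable.
\end{theorem}

For example, take consistent set-points $(\rho_n,p_n,q_n)$ with $\dim\ker M=1$, which is the generic case on a connected network. Impose $\hat\jmath_n=(p_n-iq_n)\hat u_n/\rho_n^2$ at all nodes, fix $\hat u_1=\rho_1$, and leave the other $\hat u_n$ free. These laws are affine. The grid then reaches the set-points from every initial state, although no actor knows an angle or a line parameter.

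\section*{Discussion}

On linear, damped, passive and reciprocal networks, rigidity is the only technology-independent condition for the local stabilization of a power flow. If the network is known, the normal form without internal variables attains this limit. If only its response time is known, the limit is still attained, but by no symmetric design with a fixed internal operating state. Phase symmetry is thus a design choice with a cost, and it does not follow from the control objective. Restrictions on the admissible grids cannot be removed from stability criteria for such symmetric designs, however sharp the analysis becomes.

The actor~\eqref{eq:actor} establishes what is possible and is not a finished controller. Theorem~\ref{th:main} is local, its constants are conservative, and we have not tested the actor in simulation or hardware. All active devices have to take part, the loads are impedances, and current limits are not modeled. The stable orbit persists under small errors in the schedule, but the tolerance depends on the grid, and a small negative sequence voltage then remains in general. The actor does not provide the usual frequency droop. By Proposition~\ref{pr:rate}, a symmetric design can be much faster on networks that suit it.

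Several questions remain open. We do not know whether a design of the same scope can dispense with both the scheduled angles and the clock, or be almost globally convergent without a clock. Theorem~\ref{th:no} does not cover adaptive symmetric actors whose internal steady state depends on the network. Finally, it would be useful to have a normal form that treats the two sequences on an equal footing. Our results show that such a form would describe actors with strictly greater capabilities.

\appendix

\section{Response time and generic rigidity}\label{app:basic}

The characteristic polynomial of the terminated network is that of the network times $\det((1+s)I+Y(s))$. Wherever $\Re s>-1$ and $Y(s)+Y(s)^\dagger\succeq0$, this determinant is nonzero and $\|Z(s)\|\le1/(1+\Re s)$. Hence the terminated network is Hurwitz. As $Z$ is rational and strictly proper, $Z'$ is bounded on some half-plane $\Re s\ge-c$ with $c>0$, so the response time is finite. Integrating $Z'$ from the imaginary axis gives
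\begin{equation}\label{eq:Zbound}
\|Z(s)\|\le\tfrac32\qquad\text{for }\Re s\ge-1/(2\tau)\;.
\end{equation}

For an RL network let $\tau_0:=\max\{1,\max X/R\}$. A solution proportional to $e^{st}$ with branch currents $j_e$ satisfies $j^\dagger u=\sum_e(R_e+sX_e)|j_e|^2$. For $\Re s>-1/\tau_0$ all branch impedances have positive real part, so the network has no mode there and $Y+Y^\dagger\succeq0$. Thus the terminated network has no mode in $\Re s\ge-1/(2\tau_0)$, and $\|Z\|\le2$ on this half-plane. Cauchy's estimate on discs of radius $2/(5\tau_0)$ gives $\|Z'\|\le5\tau_0$ for $\Re s\ge-1/(10\tau_0)$. This proves~\eqref{eq:tau}.

The matrix $S:=UMU$ is symmetric, has zero row sums, and has off-diagonal entries $Y_{nm}(i)u_n^\circ u_m^\circ$. By the matrix-tree theorem its principal minors of order $N-1$ equal, up to sign,
\begin{equation*}
\sum_{\text{spanning trees}}\ \prod_{\{n,m\}\in\text{tree}}Y_{nm}(i)\,u_n^\circ u_m^\circ\;.
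\end{equation*}
If this is nonzero, then $\ker M=\mathbb Cu^\circ$ and the schedule is rigid. On a tree there is a single, nonzero term. On a connected graph put $u_n^\circ=\kappa^{c_n}$ with all sums $c_n+c_m$ distinct. The spanning tree of maximal weight is then unique, and its term dominates as $\kappa\to\infty$. So the polynomial does not vanish identically.

\section{Proof of Theorem~\ref{th:no}}\label{app:no}

We linearize in the co-rotating frame, where symmetric actors are time invariant, and identify $\mathbb C$ with $\mathbb R^2$. Call $\zeta=0$, respectively $R=X=1$, the base network. Add a current $v$ to $j_1$ and subtract it from $j_2$. Let $F(s)$ be the real $2\times2$ transfer matrix of the linearized base grid from $v$ to $\delta u_1-\delta u_2$. It is strictly proper, because the voltages are state variables.

The other networks arise by closing this loop with $y=y_\zeta$, respectively $y(s)=1/(R+sX)-1/(1+s)$. Since $u_1^\circ=u_2^\circ$, this does not move the operating state. Eigenvalues with $\Re s\ge0$ and their multiplicities do not depend on which Hurwitz realization of the network we use. For real $s$, the characteristic polynomial of the closed loop is
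\begin{equation}\label{eq:char}
\chi(s)=\chi_0(s)\,\det\big(I-F(s)\,y(s+i)\big)\;,
\end{equation}
where $y(s+i)$ acts on $\mathbb C$ by multiplication. Here $\chi_0$ is the product of the characteristic polynomials of the base grid and of the realization of $y$. The schedule is not rigid on the base network, and the solutions in Lemma~\ref{lem:nec} are constant in the co-rotating frame. So $\chi_0$ has a zero of order $d\ge2$ at $0$.

\emph{Parts (a) and (c).} If $F$ has no pole at $0$, then by~\eqref{eq:char} the eigenvalue $0$ is multiple on all networks of the family. Otherwise let $s_0\ge0$ be the largest real pole of $F$. Choose $v\in\{1,i\}$ such that $g(s):=F(s)v\in\mathbb C$ has a pole at $s_0$. Let $s_1$ be the first real zero of $g$ to the right of $s_0$, or $\infty$ if there is none. If $s_0<s<s_1$ and
\begin{equation}\label{eq:destab}
y(s+i)=v/g(s)\;,
\end{equation}
then $F(s)y(s+i)g(s)=g(s)$. Hence $s>0$ is an eigenvalue.

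For real $s\ge0$, the map $\zeta\mapsto y_\zeta(s+i)$ is a real-linear bijection from $\mathbb R^2$ to $\mathbb C$. So~\eqref{eq:destab} has a unique solution $\zeta(s)$, which is continuous in $s$ and tends to $0$ as $s\downarrow s_0$. Moreover $|\zeta(s)|\ge1/|g(s)|\to\infty$ as $s\uparrow s_1$. Thus $|\zeta(s)|$ takes every positive value, which proves (a).

For the triangle, eqn.~\eqref{eq:destab} reads $R+(s+i)X=\big((1+s+i)^{-1}+v/g(s)\big)^{-1}$. For $s$ near $s_0$ it has a unique real solution $(R,X)\neq(1,1)$, which tends to $(1,1)$ as $s\downarrow s_0$. This proves (c).

\emph{Part (b).} Realize $y_\zeta$ as in Proposition~\ref{pr:rate}, so that $\chi_0$ does not depend on $\zeta$. For real $s$ write $F(s)v=g_+(s)v+g_-(s)v^*$. With $y=y_\zeta(s+i)$,
\begin{equation}\label{eq:det}
\chi(s)=\chi_0(s)\,\big(|1-g_+y|^2-|g_-y|^2\big)\;.
\end{equation}
The coefficients of $\chi$ are therefore polynomials of degree at most two in $\zeta$. They are nonnegative whenever the schedule is stabilized.

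Suppose that $\Theta$ lies in no closed half-plane. The coefficients of $s^0,\dots,s^{d-1}$ vanish at $\zeta=0$. Their linear parts in $\zeta$ are thus nonnegative on $\Theta$, and hence zero. The linear part of $\chi$ is $-2\chi_0\Re(g_+y)$, so $\Re(g_+y)$ is bounded as $s\downarrow0$ for every $\zeta$. Therefore $g_+$ is bounded near $0$.

If $g_-$ is bounded too, the eigenvalue $0$ is always multiple and $\Theta$ is empty, a contradiction. Otherwise the bracket in~\eqref{eq:det} tends to $-\infty$ as $s\downarrow0$, for every $\zeta\neq0$. The monic polynomial $\chi_0$ is a limit of polynomials with nonnegative coefficients, so it is positive for $s>0$. Thus $\chi(s)<0$ for small $s>0$, and again $\Theta$ is empty. \qed

\section{Proof of Theorem~\ref{th:tuned}}\label{app:tuned}

We use the standard two-time-scale fact behind~\cite{fisher,ballantine}. If $A_{11}$ is invertible, then as $\eta\downarrow0$ the eigenvalues of
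\begin{equation}\label{eq:scales}
\begin{pmatrix}A_{11}&A_{12}\\ \eta A_{21}&\eta A_{22}\end{pmatrix}
\end{equation}
split into two groups. The first tends to the eigenvalues of $A_{11}$. The second, divided by $\eta$, tends to those of $A_{22}-A_{21}A_{11}^{-1}A_{12}$.

\emph{A symmetric operator.} We first treat the static network $j=Y(i)u$. Let $S=UMU$. By~\eqref{eq:jac}, the triple $(\delta\rho_n^2,\delta p_n,\delta q_n)$ is an invertible real-linear function of $(\Re\theta_n,(S\theta)_n)$. For any $h_n>0$ and any real-linear maps $D_n$ on $\mathbb C$, we can thus choose the coefficients in~\eqref{eq:nf} so that the linearization is
\begin{equation*}
\dot\theta_n=-D_n(L_h\theta)_n\;,\qquad(L_h\theta)_n:=(S\theta)_n^*+h_n\Re\theta_n\;.
\end{equation*}
As $S=S^T$, the operator $L_h$ is symmetric on $\mathbb C^N\cong\mathbb R^{2N}$. It annihilates the common phase shift $i(1,\dots,1)^T$.

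\emph{Elimination.} Apply symmetric Gaussian elimination to $S$ as in~\cite{bunch}. If the current Schur complement has a nonzero diagonal entry $c$, take it as the pivot. If its diagonal vanishes but it has an entry $c\neq0$, take the pivot $\left(\begin{smallmatrix}0&c\\c&0\end{smallmatrix}\right)$. Stop when the Schur complement is zero. This partitions the nodes into pivot sets $I_1,\dots,I_\ell$ and a remainder $Q$, which is nonempty because $S$ is singular. The block pivots of $L_0$ are those of $S$ followed by conjugation. Write $J\theta:=(c\theta)^*$.

For a single node take $D_n=J$, so that $-D_nJ=-|c|^2I$ is Hurwitz. For a pair $\{n,m\}$ take $D_n=I$ and $D_m=-J^{-1}\Lambda J^{-1}$, with $\Lambda=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. If $h$ vanishes at $m$ and on all earlier pivot sets, the dynamics of this pivot is
\begin{equation*}
\ddot\theta_n+h_n\Re\dot\theta_n+\Lambda\theta_n=0\;.
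\end{equation*}
It is asymptotically stable for every $h_n>0$, since no eigenvector of $\Lambda$ lies in the undamped direction $i\mathbb R$.

For small $h$, the $l$th pivot of $L_h$ depends continuously on the values of $h$ on $I_1,\dots,I_l$ and on no others. Starting from $h=0$, choose small positive values on $Q$, then on $I_\ell$, then on $I_{\ell-1}$, and so on. Within a pair choose $h_n$ before $h_m$. Take each value so small that every block that is already Hurwitz remains so. In the end $h>0$ is as small as we wish, and $-D$ times the pivot is Hurwitz on each $I_l$.

\emph{The remainder.} As the last Schur complement of $S$ vanishes, each vector on $Q$ has a unique extension to an element of $\ker S$. Call this extension map $K$. Let $\iota$ be the inclusion of the coordinates outside $Q$, and let $(\Gamma\theta)_n:=\sqrt{h_n}\,\Re\theta_n$. Then $L_h=L_0+\Gamma^T\Gamma$ and $L_0K=0$. In the coordinates $\theta=K\theta_Q+\iota\theta'$, the Schur complement of $L_h$ on $Q$ is seen to be
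\begin{equation*}
\Sigma=(\Gamma K)^T\big[I-\Gamma\iota\,(\iota^TL_h\iota)^{-1}(\Gamma\iota)^T\big]\Gamma K\;.
\end{equation*}
Since $\iota^TL_0\iota$ is invertible, the bracket is positive definite for small $h$. So $\Sigma\succeq0$, and its kernel corresponds to the $\theta\in\ker S$ with $\Re\theta=0$. By rigidity this kernel is one-dimensional. Take $D_n=I$ on $Q$.

\emph{Time scales.} Multiply the $D_n$ on $I_2,\dots,I_\ell,Q$ by successively smaller positive factors, and apply~\eqref{eq:scales} at each step. All eigenvalues but one then have negative real part. The remaining one is the exact zero of the common phase shift. Finally, restore the network dynamics and multiply all $D_n$ by a small $\eta$. This is again of the form~\eqref{eq:scales}. Now $A_{11}$ is the Hurwitz state matrix of the network in the co-rotating frame, and the Schur complement is the static model. The same conclusion follows. \qed

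\section{Proof of Theorems~\ref{th:main} and~\ref{th:clock}}\label{app:main}

Both theorems reduce to one linear system. Let $E,V$ be constant complex $N\times d$ matrices with $\|E\|,\|V\|\le1$, and put
\begin{equation*}
W:=E^\dagger V-V^\dagger E\;,\qquad P(t):=I-\tfrac k2\,\Im(e^{2it}W)\;,\qquad T:=Z(i)E-V\;.
\end{equation*}
Then $\|P-I\|\le k$ and $\|T\|\le2$. For $x\in\mathbb R^d$ consider the $\pi$-periodic system
\begin{align}
a&=Ex+\varepsilon e^{-2it}r\;,\qquad u=Z(\partial_t+i)\,a\;,\qquad r=u-Vx\;,\label{eq:lin1}\\
P\dot x&=-k\,\Re\big[(e^{2it}E^\dagger-\varepsilon V^\dagger)\,r\big]\;.\label{eq:lin2}
\end{align}
Here $u=Z(\partial_t+i)a$ stands for the state equations of the terminated network in the co-rotating frame, driven by the current $a$. Let $\mathcal N:=\{x\in\mathbb R^d:Tx=0\}$, and let $0<\sigma\le2$ satisfy $|Tx|\ge\sigma|x|$ for all real $x\perp\mathcal N$.

\begin{lemma}\label{lem:main}
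If the response time is at most $\tau$ and~\eqref{eq:gain} holds, the Floquet multiplier $1$ of~\eqref{eq:lin1}--\eqref{eq:lin2} has algebraic multiplicity $\dim\mathcal N$. All other Floquet exponents satisfy $\Re\lambda\le-k\varepsilon\sigma^2/2$.
\end{lemma}

\begin{proof}
Put $\kappa:=k\tau$, so that $k\le\kappa\le\varepsilon/50\le1/150$.

\emph{Step 1: an exact identity.} We have $\dot P=-k\,\Re(e^{2it}W)$ and $E^\dagger u-V^\dagger a=(E^\dagger-\varepsilon e^{-2it}V^\dagger)r+Wx$. Hence~\eqref{eq:lin2} is equivalent to
\begin{equation}\label{eq:balance}
\frac{\mathrm d}{\mathrm dt}(Px)=-k\,\Re\big[e^{2it}(E^\dagger u-V^\dagger a)\big]\;.
\end{equation}

\emph{Step 2: Fourier expansion.} Since $k\varepsilon\sigma^2/2\le1/(2\tau)$, it suffices to consider exponents with $\Re\lambda\ge-1/(2\tau)$. We may assume $|\Im\lambda|\le1$. Complexify the real system and take a nonzero Floquet solution, with
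\begin{equation*}
x(t)=\sum_{m\in\mathbb Z}x_me^{s_mt}\;,\qquad s_m:=\lambda+2im\;.
\end{equation*}
The real and imaginary parts $u_R,u_I$ of $u$ are now complex-valued. We keep the name $u$ for $u_R+iu_I$, and likewise for $a$ and $r$. These combinations satisfy~\eqref{eq:lin1}. The complex conjugate solution has exponent $\lambda^*$ and zeroth coefficient $x_0^*$. We mark its quantities by a prime. In~\eqref{eq:lin2} and~\eqref{eq:balance}, $\Re f$ then becomes $(f+f'^*)/2$. Every estimate derived from~\eqref{eq:lin1} holds for both solutions.

With $Z_m:=Z(s_m+i)$, eqn.~\eqref{eq:lin1} gives
\begin{equation}\label{eq:rec}
a_m=Ex_m+\varepsilon r_{m+1}\;,\qquad u_m=Z_ma_m\;,\qquad r_m=(Z_mE-V)x_m+\varepsilon Z_mr_{m+1}\;.
\end{equation}
By~\eqref{eq:Zbound}, $\|Z_mE-V\|\le\frac52$ and $\|\varepsilon Z_m\|\le\frac12$. By~\eqref{eq:adj} and the bound on the derivative of $Z$,
\begin{equation}\label{eq:lip}
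\|Z_0-Z(i)\|\le\tau|\lambda|\;,\qquad\|Z_{-1}-Z(i)^\dagger\|\le\tau|\lambda|\;.
\end{equation}
Define
\begin{equation*}
\nu^2:=\sum_m|s_m|^2|x_m|^2\;,\qquad
\gamma^2:=\tfrac12\big(|Tx_0|^2+|Tx_0^*|^2\big)=|T\Re x_0|^2+|T\Im x_0|^2\;.
\end{equation*}
Then $|\lambda||x_0|\le\nu$. As $|s_m|\ge1$ for $m\neq0$, also $\sum_{m\neq0}|x_m|^2\le\nu^2$.

\emph{Step 3: the harmonics are small.} Take $\ell^2$ norms in the last equation of~\eqref{eq:rec}, once over all $m$ and once over $m\ge1$. Using $\tau\ge1$, we get
\begin{equation}\label{eq:r}
\|r\|_{\ell^2}\le2|Tx_0|+7\tau\nu\;,\qquad|r_1|\le5\nu\;.
\end{equation}
It follows that $|r_0-Tx_0|\le\tau\nu+\frac52\nu$. Since $a_{-1}=Ex_{-1}+\varepsilon r_0$,
\begin{equation}\label{eq:a}
|a_{-1}-\varepsilon Tx_0|\le3\tau\nu\;.
\end{equation}
Multiply~\eqref{eq:lin2} by $e^{-\lambda t}$ and apply Parseval's identity. With~\eqref{eq:r} this gives $(1-k)\nu\le\frac43k(2\gamma+7\tau\nu)$, and hence
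\begin{equation}\label{eq:nu}
\nu\le3k\gamma\;.
\end{equation}
If $x\equiv0$, then $r,a,r',a'$ vanish by~\eqref{eq:r}. The solution is then zero, because the terminated network has no mode with real part $\Re\lambda$. So $x$ determines the Floquet solution, and $x\not\equiv0$.

\emph{Step 4: the mean motion.} The coefficient of $e^{\lambda t}$ in~\eqref{eq:balance} is
\begin{equation}\label{eq:zero}
\lambda(Px)_0=-\tfrac k2\,(g+g'^*)\;,\qquad g:=(E^\dagger Z_{-1}-V^\dagger)\,a_{-1}\;.
\end{equation}
As $P-I$ has zero mean, and by~\eqref{eq:lip} and~\eqref{eq:a},
\begin{equation}\label{eq:err}
|(Px)_0-x_0|\le k\nu\;,\qquad|g-T^\dagger a_{-1}|\le\tau|\lambda|\,\big(\varepsilon|Tx_0|+3\tau\nu\big)\;.
\end{equation}
Multiply~\eqref{eq:zero} by $x_0^\dagger$, and note that $x_0^\dagger g'^*$ is the conjugate of $(x_0^*)^\dagger g'$. By~\eqref{eq:a}, the number $(Tx_0)^\dagger a_{-1}$ differs from $\varepsilon|Tx_0|^2$ by at most $3\tau\nu|Tx_0|$. With~\eqref{eq:err}, $|\lambda||x_0|\le\nu$ and~\eqref{eq:nu}, we obtain
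\begin{equation}\label{eq:key}
\Big|\lambda|x_0|^2+k\varepsilon\gamma^2\Big|
\le k\big[\nu^2+3\tau\nu\gamma+\tau\nu(\varepsilon\gamma+3\tau\nu)\big]
\le k\gamma^2\kappa\,(10+36\kappa)\le\tfrac14k\varepsilon\gamma^2\;.
\end{equation}

If $\gamma=0$, then $\nu=0$ by~\eqref{eq:nu}. So $\lambda=0$, and $x$ is a constant in $\mathcal N+i\mathcal N$. Conversely, each $v\in\mathcal N$ gives the constant solution $x=v$, $a=Ev$, $u=Vv$, $r=0$.

If $\gamma>0$, then~\eqref{eq:key} gives $\Re\lambda\le-\frac34k\varepsilon\gamma^2/|x_0|^2<0$. Let $v\in\mathcal N+i\mathcal N$ be a unit vector, so that $Tv=Tv^*=0$. Multiply~\eqref{eq:zero} by $v^\dagger$, use~\eqref{eq:err} and divide by $|\lambda|$. This yields
\begin{equation*}
|v^\dagger x_0|\le k\nu+\kappa(\varepsilon\gamma+3\tau\nu)\le\kappa\gamma\le2\kappa|x_0|\;.
\end{equation*}
Therefore $\gamma^2\ge\sigma^2(1-4\kappa^2)|x_0|^2$, and $\Re\lambda\le-k\varepsilon\sigma^2/2$.

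\emph{Step 5: no Jordan block.} We have shown that the multiplier $1$ has geometric multiplicity $\dim\mathcal N$. A Jordan block would give a real solution equal to $t$ times a nonzero constant solution plus a periodic function. That is,
\begin{equation*}
x=tv+\tilde x\;,\qquad a=tEv+\tilde a\;,\qquad u=tVv+\tilde u\;,
\end{equation*}
with $0\neq v\in\mathcal N$ and $\pi$-periodic $\tilde x,\tilde a,\tilde u$. The growing part contributes only a constant to the network equations for the periodic part. So the coefficients of $e^{-2it}$ satisfy $\tilde u_{-1}=Z(-i)\tilde a_{-1}$. In~\eqref{eq:balance} the terms proportional to $t$ cancel, and the mean of the rest is $v=-k\,\Re(T^\dagger\tilde a_{-1})$. Thus $|v|^2=-k\,\Re\big((Tv)^\dagger\tilde a_{-1}\big)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The amplitudes $|z_n|$ obey an autonomous equation and contribute the exponent $-2$. It remains to linearize on $|z_n|=1$. Write $z_n=\exp i(t+x_n/\sqrt{w_n})$ and set
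\begin{equation*}
E:=\diag\big(i\alpha_n/\sqrt{w_n}\big)\;,\qquad V:=\diag\big(iu_n^\circ/\sqrt{w_n}\big)\;.
\end{equation*}
Then $\|E\|,\|V\|\le1$, $W=\diag(2i\beta_n/w_n)$ and $P=\diag\big(1-k\beta_n\cos(2t)/w_n\big)$. Since $r$ and $b$ vanish on the orbit, we may replace $z$ by $e^{it}$ in the factors that multiply them and in the denominator of $\omega$. Using $\Im f=\Re(-if)$, the linearization of~\eqref{eq:actor} in the co-rotating frame is exactly~\eqref{eq:lin1}--\eqref{eq:lin2}.

We have $\diag(\alpha_n)-Z(i)^{-1}U=-MU$, so $T$ is the matrix~\eqref{eq:T}. For a rigid schedule $\mathcal N$ is therefore spanned by $(\sqrt{w_n})_n$, and~\eqref{eq:sigma} is an admissible value of $\sigma$. Lemma~\ref{lem:main} gives the claim, since the multipliers over the period $2\pi$ are the squares of those over $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clock}]
Let $E$ and $V$ be block diagonal with the rows $E_n(x_n^\circ)$ and $V_n(x_n^\circ)$ as blocks. On the given solution $r$, $b$ and $\dot x$ vanish. So the linearization of~\eqref{eq:clock} in the co-rotating frame is~\eqref{eq:lin1}--\eqref{eq:lin2}. The matrix $T$ is $-Z(i)$ times the derivative of $Y(i)\hat u-\hat\jmath$ at $x^\circ$. Hence $\mathcal N=\{0\}$, and by Lemma~\ref{lem:main} all Floquet exponents have negative real part. For affine laws the deviation from the solution obeys the linear system exactly, so the stability is global.
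\end{proof}

\end{document}
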